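# Necessity of the Kalman Filter for Nonlinear Feedback Codes over Colored ARMA Gaussian Channels: Sharp Bounds Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Elia showed that an optimal linear Gaussian feedback scheme contains a Kalman filter (KF), and that its rate is a Bode integral. This paper extends both statements to arbitrary codes. We consider a scalar channel with noiseless feedback, an average power constraint, and nonwhite Gaussian noise from a stable, minimum-phase, finite-order filter at initial rest. We exhibit one fixed KF encoding law and a constant $w_0>0$ such that every encoder, linear or not and of any block length, satisfies $R\le C+\frac12\log(1-w_0V)$. Here $R$ is its information rate, $C$ is the feedback capacity, and $V$ is its mean-square violation of the law. The bound is the exact tradeoff for all rates near capacity. We also find the largest mean-square distance between the input of a code of rate $C-\delta$ and the optimal linear input. As $\delta\to0$, it is asymptotic to a constant times $\delta$ for almost every channel and power, and to a constant times $\sqrt\delta$ in all remaining cases, which do occur. Both constants are identified. Consequently, the Bode integral of the best linear approximation of any capacity-approaching code tends to $C$. Finally, versions of the bounds hold for individual correctly decoded transmissions that meet the power constraint, outside an event of exponentially small probability.

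## I. Introduction

Gaussian channels with memory and noiseless feedback have been studied along three related lines.

1) *Estimation.* In the codes of Schalkwijk and Kailath [2] and Butman [3], the transmitter repeatedly sends the receiver's estimation error.

2) *Information theory.* Cover and Pombra [4] expressed the capacity as an optimization over linear Gaussian schemes. Kim [5] found its stationary form and optimality conditions.

3) *Control.* Elia [7] identified achievable rates with Bode integrals. Yang, Kavčić and Tatikonda [8] showed that it suffices to send a linear function of the KF error for the channel state, plus an independent Gaussian term. Convex formulations are given in [9], [10].

Liu and Elia [1] joined these lines. They proved that an optimal scheme of Cover–Pombra type must contain a KF [1, Prop. 2]. They also proved that its information rate, the decay rate of its smoothing error, and its Bode integral agree [1, Props. 3 and 9]. For a general encoder, they observed that subtracting the receiver's prediction of the input saves power [1, Prop. 7].

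The optimizer is now well understood. Kim asserted that the independent term can be dropped, and Derpich and Østergaard [6] found a gap in his proof. Fay and Sabag [11] proved that, for nonwhite rational noise, this term vanishes in every optimizer of the convex program of [10]. Su, Xu and Han [12] proved that the stationary problem has at most one maximizer for nonwhite noise. Su and Han [13] realized it by a scheme whose order is at most that of the noise.

These results describe exact optimizers among linear Gaussian schemes. An actual code has finite length, operates below capacity, and may be nonlinear. How closely must it follow the KF? For white noise it need not do so at all, since codes that ignore the feedback achieve capacity. Results on the empirical distribution of good codes [14], [15] concern statistics of codes without feedback, rather than the encoding rule.

We answer the question for the channels of [1] with nonwhite noise. The contributions are:

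1) An inequality between the rate of any encoder and its violation of one fixed KF law. It holds at every block length and is exact near capacity. Near capacity, the same KF is also close to the optimal nonlinear state predictor (Proposition 1).

2) The first-order asymptotics of the largest distance from the optimal input, with a dichotomy between the orders $\delta$ and $\sqrt\delta$ (Propositions 2 and 3).

3) An extension of the relation between rate and Bode integral to nonlinear codes near capacity (Proposition 4).

4) Bounds for single transmissions, with no assumption on the error probability (Proposition 5).

Section II gives an example and Section III the model. Section IV recalls the stationary optimizer and constructs the KF law. Sections V to VIII treat the four contributions in order. The longer proofs are in the appendices.

**Notations.** Time starts at $0$, $y^t:=(y_0,\dots,y_t)$, a prime denotes transpose, and logarithms are natural. The variable $z$ is the unit *delay*, and a sequence $u$ is identified with $\sum_tu_tz^t$. The symbol $\int$ denotes the mean over the unit circle, and $\|\cdot\|$ the Euclidean or $L^2$ norm. Elements of the Hardy space $H^2$ have real coefficients. A function is *anticausal* if its Fourier coefficients of positive index vanish. The letter $B$ denotes constants that depend only on the channel and the power.

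We use standard Hardy space theory [18]. In particular, Szegő's theorem states that a finite positive measure $\mu$ on the circle, whose absolutely continuous part has density $f$, satisfies
$$\exp\int\log f=\inf\Big\{\int|p|^2d\mu:\ p\text{ a polynomial},\ p(0)=1\Big\}.\tag{1}$$
Real $p$ suffice if $\mu$ is symmetric under conjugation.

## II. Motivating example: a first-order moving-average channel

Let $y_t=u_t+N_t-\frac12N_{t-1}$, with $N_t$ independent standard Gaussian, $N_{-1}=0$, and power $P=27/16$. The feedback capacity is $\log2$. The optimal steady-state law and its KF are
$$u_t=-\tfrac32(N_{t-1}-\hat s_t),\qquad \hat s_{t+1}=\tfrac14\big(y_t+\tfrac12\hat s_t\big),\qquad \hat s_0=0.$$

Now take any encoder of length $n$ and power at most $P$. Run this same filter on its outputs, and set
$$V=\frac1n\sum_{t<n}\mathbf E\Big(u_t+\tfrac32(N_{t-1}-\hat s_t)\Big)^2 .$$
Proposition 1 bounds its information rate by
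$$R\le\log2+\tfrac12\log\big(1-\tfrac4{45}V\big).$$

For instance, white Gaussian inputs without feedback have $V\to45/14$. The bound then gives $0.5249$ nats, and their true limiting rate is $0.5236$ nats. The violation of the KF law thus accounts for nearly all of their loss.

## III. Channel model

We use the colored-noise form of the channel in [1, Sec. III]:
$$y=u+ZN,\qquad Z(z)=a(z)/b(z).$$
The $N_t$ are independent standard Gaussian variables. The real polynomials $a,b$ are coprime, have no zeros in the closed unit disc, and satisfy $a(0)=b(0)=1$. Throughout, the order $m:=\max(\deg a,\deg b)$ is at least $1$, and $P>0$ is fixed. We also fix a minimal realization
$$s_{t+1}=Fs_t+gN_t,\qquad y_t=u_t+h's_t+N_t,\qquad s_0=0.$$

An *encoder* of length $n$ consists of a random element $W$, independent of $N$, and measurable maps $u_t=f_t(W,y^{t-1})$ for $t<n$. Its power $P_u:=\mathbf E\|u\|^2/n$ must be at most $P$. Its *information rate* is $R:=I(W;y^{n-1})/n$. In a *code*, $W$ is uniform on a finite set and is estimated by a function of $y^{n-1}$.

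When a block is viewed as a function of $z$, we set $u_t=N_t=0$ for $t\ge n$ and let all filters run on.

## IV. The feedback capacity and the steady-state KF

### A. The stationary optimizer

A *pair* $(\sigma,Q)$ consists of an even, nonnegative $\sigma\in L^1$ and a filter $Q\in zH^2$. It represents the input $QN$ plus an independent process with spectrum $\sigma$. Put
$$S_Y:=\sigma+|Z+Q|^2,\qquad \mathsf P:=\int(\sigma+|Q|^2),\qquad \mathsf R:=\tfrac12\int\log S_Y .$$
Jensen's formula gives $\mathsf R\ge0$. A pair is *feasible* if $\mathsf P\le P$. Let $C$ be the supremum of $\mathsf R$ over feasible pairs. This is Kim's formula for the feedback capacity [5]; Lemmas 4 and 5 below confirm it for the present initial condition.

As in [12], the *mixture* of two pairs with weight $\theta$ is
$$Q=(1-\theta)Q_0+\theta Q_1,\qquad \sigma=(1-\theta)\sigma_0+\theta\sigma_1+\theta(1-\theta)|Q_0-Q_1|^2 .$$
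For every function $f$, the quantity $\sigma+|Q-f|^2$ is affine in $\theta$. Hence $S_Y$ and $\mathsf P$ are affine, and $\mathsf R$ is concave.

The next lemma collects facts that are essentially known [5], [11]–[13].

**Lemma 1.** *There are a stable rational $Q_*\in zH^2$ and a number $\lambda>0$ with the following properties. Write*
$$G:=Z+Q_*,\qquad S:=|G|^2,\qquad w:=\lambda-1/S.$$

*i) $\|Q_*\|^2=P$ and $\frac12\int\log S=C$.*

*ii) $w\ge0$, $w\not\equiv0$, and $1/\bar G-\lambda Q_*$ is anticausal.*

*iii) $G=\Theta c/b$. Here $c$ is a real polynomial of degree at most $m$, with no zeros in the closed disc and $c(0)=e^C$. The factor $\Theta$ is a real Blaschke product of degree $k$, with $1\le k\le m$.*

*iv) $z^m|b|^2(\lambda S-1)$ is a polynomial of degree at most $2m$, whose zeros include those of $\Theta$. If $k=m$, then $\min w>0$.*

**Proof:** See Appendix A. ∎

Let $K:=b/c$. Let $M$ be the real rational outer function with $|M|^2=w$ and $M(0)>0$. Define
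$$w_0:=M(0)^2=\exp\int\log w .$$
Since $w$ is rational and not identically zero, $w_0>0$ even if $w$ has zeros on the circle.

### B. The KF law

By observability, there is a gain $L$ with $\det(I-z(F-Lh'))=c/c(0)$. For any input, run the filter
$$\hat s_{t+1}=F\hat s_t+Le_t,\qquad e_t:=y_t-h'\hat s_t,\qquad\hat s_0=0.\tag{2}$$
Since $\det(I-zF)=b$, we have $1+zh'(I-zF)^{-1}L=c/(c(0)b)$. Thus $e=c(0)Ky$. The error $x_t:=s_t-\hat s_t$ obeys
$$x_{t+1}=Fx_t+gN_t-Le_t,\qquad e_t=h'x_t+u_t+N_t.\tag{3}$$

**Lemma 2.** *There is a vector $d\in\mathbb R^m$ such that, for all sequences $u,N$ and all $t$,*
$$u_t-d'x_t=\frac1{M(0)}\big(M(u-Q_*N)\big)_t.\tag{4}$$

**Remark 1.** By (4), the *KF law* $u_t=d'(s_t-\hat s_t)$ generates exactly the input $u^*:=Q_*N$. Under this law, (2) is the steady-state Kalman predictor, as we now check.

In steady state $e=c(0)\Theta N$ is white. Lemma 1 ii) gives $Q_*\perp z^j\Theta$ for $j\ge1$, so $u_t$ is orthogonal to all earlier $e_j$. By (3) and observability, so is $x_t$.

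**Proof:** Take $u,N$ finitely supported on negative times, with the system at rest before they start. Put $v:=u-Q_*N$. We claim that $x_0=0$ implies $(Mv)_0=0$.

If $x_0=0$, then (3) shows that $\nu:=K(u+ZN)$ vanishes at all times $t\ge0$. Since $Kv=\nu-\Theta N$ and $w=\lambda-|K|^2$,
$$wv=\lambda u-\bar K\nu+(\bar K\Theta-\lambda Q_*)N.$$
Here $\bar K\Theta=1/\bar G$, so by Lemma 1 ii) all three terms are supported on negative times. Hence $\langle Mv,Mf\rangle=\langle wv,f\rangle=0$ for all $f\in H^2$. As $M$ is outer, $MH^2$ is dense in $H^2$, and the claim follows.

The linear functional $(u,N)\mapsto(Mv)_0$ therefore factors through $x_0$. Write it as $-M(0)d'x_0$. Inputs at time $0$ leave $x_0$ unchanged and add $M(0)u_0$ to $(Mv)_0$. Time invariance now gives (4). ∎

## V. Necessity of KF for arbitrary coding

For an arbitrary encoder, with (2) driven by its actual outputs, define
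$$\hat V:=\frac1n\sum_{t<n}\big(u_t-d'(s_t-\hat s_t)\big)^2,\qquad \hat D:=\frac1n\sum_{t<n}(u_t-u_t^*)^2 .$$
Put $V:=\mathbf E\hat V$ and $D:=\mathbf E\hat D$. Thus $V$ measures the violation of the law, and $D$ the distance from the input that the law would have generated.

### A. The tradeoff between rate and violation of the KF law

**Proposition 1 (main result).** *Consider the channel of Section III.*

*i) Every encoder of any length, with information rate $R=C-\delta$, satisfies*
$$w_0V+\lambda(P-P_u)\le1-e^{-2\delta}.\tag{5}$$
*In particular,*
$$R\le C+\tfrac12\log(1-w_0V).$$

*ii) There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the supremum of $V$ over all lengths and all encoders with $R\ge C-\delta$ equals $(1-e^{-2\delta})/w_0$. It is approached by codes with vanishing error probability.*

*iii) Every encoder with $R=C-\delta$ satisfies*
$$\frac1n\sum_{t<n}\mathbf E\big\|\hat s_t-\mathbf E(s_t\mid y^{t-1})\big\|^2\le B\delta.$$

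**Remark 2.** The gains $L,d$ do not depend on the encoder or its length. By Fano's inequality, every capacity-achieving sequence of codes has $\delta\to0$. Such codes must therefore obey the KF law in the mean-square limit.

**Remark 3.** Suppose instead that $s_0$ is random, has finite variance, and is independent of $(W,N)$, as for stationary noise. Then $y_t-h'F^ts_0$ is the output of an encoder with message $(W,s_0)$ on the channel at rest, and its information rate is no smaller. The error $x_t$ changes by $(F-Lh')^ts_0$. So the bound on $\sqrt V$ given by (5) persists up to an additive $O(n^{-1/2})$.

### B. Reduction to stationary pairs

For a pair $(\sigma,Q)$, define
$$X:=Q-Q_*,\quad \epsilon:=\sigma+|X|^2,\quad \rho:=\frac{S_Y}S-1,\quad \mathsf D:=\int\epsilon,\quad \mathsf V:=\frac1{w_0}\int w\epsilon .$$
Both $\mathsf D$ and $\mathsf V$ are affine under mixing. Let $\psi(\rho):=\rho-\log(1+\rho)\ge0$.

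The next lemma keeps the remainder terms in the duality argument used for capacity bounds in [5], [9].

**Lemma 3.** *Every pair, feasible or not, satisfies*
$$\rho=2\operatorname{Re}(X/G)+\epsilon/S,\tag{6}$$
$$2\int X/G=\lambda(\mathsf P-P-\mathsf D),\tag{7}$$
$$-\int\rho=w_0\mathsf V+\lambda(P-\mathsf P)\le1-e^{-2(C-\mathsf R)},\tag{8}$$
$$2(C-\mathsf R)=\int\psi(\rho)+w_0\mathsf V+\lambda(P-\mathsf P).\tag{9}$$
*The inequality in (8) is an equality if $\rho$ is constant.*

**Proof:** Expanding $S_Y=\sigma+|G+X|^2$ gives (6). Since $X\in zH^2$, Lemma 1 ii) gives $\int X/G=\lambda\int X\bar Q_*$. Also $\mathsf P=P+2\int X\bar Q_*+\mathsf D$, so (7) follows. Integrating (6) then gives the equality in (8).

Finally, $2(\mathsf R-C)=\int\log(1+\rho)$. This yields (9) and, by concavity of the logarithm, the inequality in (8). ∎

**Remark 4.** With $\frac12\int\log S$ in place of $C$, the proof applies to any stable rational filter of power $P$ that satisfies Lemma 1 ii) for some $\lambda>0$. By (9), such a filter is the unique maximizer. The multiplier is also unique, because $Q_*$ is not anticausal.

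For Section II, the conditions are met by
$$\Theta=\frac{1/2-z}{1-z/2},\quad c=2-\frac z4,\quad Q_*=-\frac{9z/8}{1-z/2},\quad \lambda=\frac{16}{45},\quad w=\lambda\,\frac{|1-z/2|^2}{|c|^2}.$$
This gives $w_0=4/45$.

**Lemma 4.** *Every encoder has an associated pair with*
$$Q=\sum_{j\ge1}\Big(\frac1n\sum_{t=j}^{n-1}\mathbf E\,u_tN_{t-j}\Big)z^j\tag{10}$$
*and $S_Y=\mathbf E|u+ZN|^2/n$. It satisfies $\mathsf P=P_u$, $\mathsf V\ge V$, $\mathsf D\ge D$, and*
$$R\le\frac1{2n}\log\det\mathbf E\big[y^{n-1}(y^{n-1})'\big]\le\mathsf R.\tag{11}$$

**Proof:** On the circle, $\mathbf E|N(z)|^2=n$. The input $u_t$ is uncorrelated with $N_j$ for $j\ge t$, so $\mathbf E[u(z)\overline{N(z)}]/n$ equals (10). Put $\sigma:=\mathbf E|u-QN|^2/n$. For any function $f$ on the circle,
$$\mathbf E|u-fN|^2/n=\sigma+|Q-f|^2.\tag{12}$$
Taking $f=0$ and $f=-Z$ gives $\mathsf P$ and $S_Y$. Taking $f=Q_*$ gives
$$n\mathsf D=\mathbf E\|u-Q_*N\|^2,\qquad nw_0\mathsf V=\mathbf E\|M(u-Q_*N)\|^2.$$
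Discarding the times $t\ge n$ and using (4), we get $\mathsf D\ge D$ and $\mathsf V\ge V$.

Given $W$, the output $y_t$ is $N_t$ plus a function of the past outputs. Hence $nR=h(y^{n-1})-\frac n2\log2\pi e$, and the Gaussian entropy bound gives the first inequality in (11).

A real polynomial $p$ with $p(0)=1$ acts on the first $n$ coordinates with determinant one. By the arithmetic–geometric mean inequality,
$$\big(\det\mathbf E[y^{n-1}(y^{n-1})']\big)^{1/n}\le\frac1n\mathbf E\|py\|^2=\int|p|^2\,\frac{\mathbf E|y|^2}n.\tag{13}$$
Now apply (1). ∎

**Lemma 5.** *Let a feasible pair have $\mathsf R>0$, and let $\eta>0$. For all large $n$ there is a code of power at most $P$ whose code rate and information rate are at least $\mathsf R-\eta$. Moreover, its error probability, $\Pr\{\|u\|^2>nP\}$, $\mathbf E|\hat V-\mathsf V|$ and $\mathbf E|\hat D-\mathsf D|$ are all at most $\eta$.*

**Proof:** See Appendix B. ∎

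For $\delta>0$, a feasible pair with $\mathsf R\ge C-\delta$ can be mixed slightly with $(0,Q_*)$ to make the inequality strict. So Lemmas 4 and 5 give the following.

**Corollary 1.** *For $\delta>0$, the suprema of $V$ and $D$ over encoders with $R\ge C-\delta$ equal the suprema of $\mathsf V$ and $\mathsf D$ over feasible pairs with $\mathsf R\ge C-\delta$. They are approached by codes with vanishing error probability.*

### C. Proof of Proposition 1

i) Combine Lemma 4 with (8).

ii) We use the Schur function parametrization of [12, Lemma 3.2]. Let $0<\delta<C$. For $U\in H^2$ with $|U|\le1$ and $U(0)=e^{\delta-C}$, set
$$Q:=e^{-\delta}Uc/b-Z,\qquad\sigma:=e^{-2\delta}S(1-|U|^2).$$
Then $Q(0)=0$ and $S_Y=e^{-2\delta}S$. Every such pair, and every mixture of such pairs, has $\mathsf R=C-\delta$ and constant $\rho$. By (8),
$$w_0\mathsf V+\lambda(P-\mathsf P)=1-e^{-2\delta}.\tag{14}$$

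First take $U=(\Theta+\alpha)/(1+\alpha\Theta)$, with the real number $\alpha=O(\delta)$ chosen to give the required $U(0)$. Then $\sigma=0$ and $X=O(\delta)$ uniformly, so $\mathsf V=O(\delta^2)$. By (14), $\mathsf P<P$ for small $\delta$.

Next take $U$ constant. Then $w_0\mathsf V\ge(e^{-2\delta}-e^{-2C})\int wS$, and the right side has a positive limit as $\delta\to0$. By (14), $\mathsf P>P$ for small $\delta$.

Some mixture of the two has $\mathsf P=P$, and hence $w_0\mathsf V=1-e^{-2\delta}$. Apply Corollary 1.

iii) Let $\mathbf E_t$ denote expectation given the outputs before time $\min(t,n)$. Following [1, Prop. 7], replace $u_t$ by $u_t-\mathbf E_tu_t$. The old and new outputs determine each other causally, so this is an encoder with the same rate. Its energy is smaller by $\sum_t\mathbf E(\mathbf E_tu_t)^2$. Applying (5) to it gives
$$\sum_{t\ge0}\mathbf E(\mathbf E_tu_t)^2\le2n\delta/\lambda.\tag{15}$$

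Return to the original encoder, and let $\nu:=Ky=e/c(0)$. Then $h(y^{n-1})=h(\nu^{n-1})+nC$. For $t<n$,
$$h(\nu_t\mid\nu^{t-1})\le\tfrac12\log2\pi+\tfrac12\mathbf E(\nu_t-\mathbf E_t\nu_t)^2.$$
Sum over $t<n$ and add the nonnegative variance terms for $t\ge n$. Since $\mathbf E\|\nu\|^2=n\int S_Y/S$, we get
$$-2n\delta\le\sum_{t\ge0}\mathbf E(\nu_t-\mathbf E_t\nu_t)^2-n=n\int\rho-\sum_{t\ge0}\mathbf E(\mathbf E_t\nu_t)^2.$$
By (8), $\int\rho\le0$. Therefore
$$\sum_{t\ge0}\mathbf E(\mathbf E_te_t)^2\le2e^{2C}n\delta.\tag{16}$$

By (3) and observability, $x_t$ is a fixed linear combination of $e_{t+j},u_{t+j},N_{t+j}$ for $0\le j<m$. Apply $\mathbf E_t$. The noise terms vanish. The other terms are controlled by (15) and (16), because $\mathbf E_t=\mathbf E_t\mathbf E_{t+j}$ and $\mathbf E_t$ is an $L^2$ contraction. Thus $\sum_{t<n}\mathbf E\|\mathbf E_tx_t\|^2\le Bn\delta$, which is the claim. ∎

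## VI. Asymptotic analysis of the distance from the optimal input

Let $\omega(\delta)$ be the supremum of $D$ over all lengths and all encoders with $R\ge C-\delta$. By (4), the difference $u-u^*$ is the violation of the law passed through the filter $M(0)/M$. This filter is stable exactly when $w_{\min}:=\min w$ is positive. We call $(Z,P)$ *regular* if $w_{\min}>0$, and *critical* otherwise.

In the critical case, let $\mu$ range over the conjugation-symmetric probability measures on the finite set of zeros of $w$ on the circle. Put
$$\chi_\mu(z):=\sum_\zeta\mu(\{\zeta\})\frac{\zeta+z}{\zeta-z},$$
$$\Lambda:=\inf\Big\{2\int(\operatorname{Re}Y)^2+\int(\lambda S-1)|Y-\chi_\mu|^2\Big\}.\tag{17}$$
The infimum is over $\mu$ and over functions $Y$, meromorphic in the disc, with $\Theta Y\in H^2$, $Y(0)=1$ and $\int Y=0$.

**Proposition 2.**

*i) In the regular case, $\omega(\delta)\le2\delta/w_{\min}$ for all $\delta>0$, and*
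$$\lim_{\delta\to0}\frac{\omega(\delta)}\delta=\frac2{w_{\min}}.$$

*ii) In the critical case, $\omega(\delta)\le B\sqrt\delta$ for all $\delta>0$. Moreover $0<\Lambda<\infty$, and*
$$\lim_{\delta\to0}\frac{\omega(\delta)}{\sqrt\delta}=\frac1\lambda\sqrt{\frac8\Lambda}.$$

**Remark 5.** The exponent in ii) does not depend on the order to which $w$ vanishes. Also, $u^*$ is a function of the noise alone, so $\mathbf E\|u-\mathbf E(u\mid N)\|^2\le n\omega(\delta)$. In any capacity-achieving sequence of codes, the power of the message-dependent part of the input therefore tends to zero.

**Proof:** By Corollary 1 we may work with feasible pairs.

i) By (9), $w_{\min}\mathsf D\le w_0\mathsf V\le2\delta$. For the lower bound, fix $\eta>0$ and a bounded even probability density $f$ with $\int wf\le w_{\min}+\eta$. The pair $(\tau f,\sqrt{1-\tau/P}\,Q_*)$ has $\mathsf P=P$ and $\mathsf D\ge\tau$. Its $X$ and $\rho$ are uniformly $O(\tau)$, so (9) gives
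$$2(C-\mathsf R)=\tau\int wf+O(\tau^2).$$
Take $\tau=2\delta/(w_{\min}+2\eta)$, let $\delta\to0$, and then let $\eta\to0$.

ii) Fix $r<1$ such that the zeros of $\Theta$ lie in $|z|<r$. By Cauchy's theorem, $\int X/G$ is the mean of $X/G$ over $|z|=r$. Since $M$ has no zeros in the open disc, on that circle
$$|X|\le\frac{\|MX\|}{|M|\sqrt{1-r^2}}.$$
Also $\|MX\|^2\le w_0\mathsf V\le2\delta$. Thus (7) gives $\mathsf D\le\frac2\lambda|\int X/G|\le B\sqrt\delta$. The limit is proved in Appendix C. ∎

**Proposition 3.**

*i) If $k=m$, and in particular if $m=1$, then $(Z,P)$ is regular.*

*ii) For each $m$, the critical parameters $(a,b,P)$ form a Lebesgue null set in $\mathbb R^{2m+1}$.*

*iii) The channel $Z=1-\frac54z+\frac12z^2$ with $P=\frac34$ is critical.*

**Proof:** i) This is Lemma 1 iv).

ii) At a critical point, $p:=|b|^2(\lambda S-1)$ is a nonzero, nonnegative cosine polynomial of degree at most $m$ that has a zero. Such polynomials lie on the boundary of the cone of nonnegative cosine polynomials. This boundary is semialgebraic of dimension $m$, so $(b,p)$ ranges over a semialgebraic set of dimension at most $2m$.

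The data $(b,p)$ determine $\sqrt\lambda\,c$ as the spectral factor of $|b|^2+p$. By Lemma 1 iv), they determine $\Theta$ up to finitely many choices. The relation $\Theta(0)c(0)=1$ then determines $\lambda$, and hence $G$ and $w$.

Next, $Z$ is determined by $Z(0)=1$ and the anticausality of $\lambda Z-wG=1/\bar G-\lambda Q_*$. Finally, $P=\|G-Z\|^2$. All these steps are semialgebraic, so the critical parameters lie in a semialgebraic set of dimension at most $2m$.

iii) The zeros of $Z$ have modulus $\sqrt2$. Take
$$Q_*=-\frac{3z/4}{1-z/2},\qquad\Theta=\frac{1/2-z}{1-z/2},\qquad c=2-z+\frac{z^2}4,\qquad\lambda=\frac{16}{25}.$$
Direct expansion gives $Z+Q_*=\Theta c$, $\|Q_*\|^2=\frac34$, and
$$S-1/\lambda=|1-z|^2\,|1-z/2|^2.$$
The functions $1/\bar G=\Theta(z)/c(1/z)$ and $\lambda Q_*$ are finite at infinity, and their only pole in $|z|\ge1$ is $z=2$. Both have principal part $-\frac{24}{25}(1-z/2)^{-1}$ there, so their difference is anticausal. By Remark 4 these are the optimal data, and $w(1)=0$. ∎

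## VII. Connections of fundamental limitations

The filter (10) is the best time-invariant linear fit of the input to the noise, by (12). We call $\mathcal S:=1+Q/Z$ the *linearized sensitivity* of the encoder, and
$$\mathrm{BI}:=\int\log|\mathcal S|$$
its Bode integral. Let $r$ be as in the proof of Proposition 2.

**Proposition 4.** *Consider any encoder, with $R=C-\delta$.*

*i) The number $C+\frac12\log(1-w_0V)$ also bounds the normalized finite-horizon Bode integral $\frac1{2n}\log\det\operatorname{Cov}(y^{n-1})$ of [1]. If $W$ is a standard Gaussian vector with smoothing error covariance $\mathrm{MMSE}_W$, it bounds $-\frac1{2n}\log\det\mathrm{MMSE}_W$ as well.*

*ii) We have $C-B\delta\le\mathrm{BI}\le C$ in the regular case, and $C-B\sqrt\delta\le\mathrm{BI}\le C$ in the critical case.*

*iii) For small $\delta$, the function $\mathcal S$ has exactly $k$ zeros in $|z|<r$. They converge to the zeros of $\Theta$ as $\delta\to0$, uniformly over encoders.*

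**Remark 6.** Part i) applies one bound to the communication, control and estimation tradeoffs of [1]. Zeros of a sensitivity function in the disc are reciprocals of unstable open-loop poles. Parts ii) and iii) thus say that the linearization of every good code exhibits the unstable poles of the optimal linear loop, and that its Bode integral nearly equals its rate.

For white noise this fails: codes without feedback achieve capacity with $\mathrm{BI}=0$. We make no claim about the Cramér–Rao bound of a nonlinear encoder.

**Proof:** i) Use (8), (11) and the Gaussian entropy bound $I(W;y^{n-1})\ge-\frac12\log\det\mathrm{MMSE}_W$.

ii), iii) Take the pair of Lemma 4. Since $\int\log|Z|=0$,
$$0\le\mathrm{BI}=\int\log|G+X|\le\mathsf R\le C.$$
On $|z|\le r$ we have $|X|\le\sqrt{\mathsf D/(1-r^2)}$. The bounds on $\mathsf D$ in the proof of Proposition 2 and Rouché's theorem give iii).

Suppose $\mathsf D$ is so small that $|X/G|\le\frac12$ on $|z|=r$. Let $z_1,\dots,z_k$ be the zeros of $G+X$ inside this circle, and let $\int_r$ denote the mean over it. Apply Jensen's formula to $G+X$ and to $G$, which both equal $1$ at the origin:
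$$\mathrm{BI}\ge\sum_i\log\frac1{|z_i|}=C+\int_r\log\Big|1+\frac XG\Big|\ge C+\int\frac XG-\max_{|z|=r}\Big|\frac XG\Big|^2.$$
By (7) and (9), $\int X/G\ge-\delta-\lambda\mathsf D/2$. Hence $\mathrm{BI}\ge C-\delta-B\mathsf D$.

After enlarging $B$, this also holds when $\mathsf D$ is not small, since $\mathrm{BI}\ge0$. The bounds on $\mathsf D$ and $\delta\le C$ finish the proof. ∎

## VIII. Necessary conditions on single transmissions

So far the bounds have concerned expectations. We now drop all assumptions on average power and error probability.

**Proposition 5.** *Consider deterministic encoding and decoding maps of length $n$, with $e^{n(C-\delta)}$ equiprobable messages and $0\le\delta\le C$. Let $\mathcal E$ be the event that decoding is correct and $\|u\|^2\le nP$. For all $\eta\in(0,1]$,*
$$\Pr\Big\{\mathcal E,\ \hat V\ge\frac{1-e^{-2\delta}}{w_0}+\eta\Big\}\le e^{-n\eta^2/B},$$
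$$\Pr\big\{\mathcal E,\ \hat D\ge\omega(\delta+\eta)+\eta\big\}\le e^{-n\eta^2/B}.$$

**Remark 7.** Suppose the code rates tend to $C$ and $\Pr(\mathcal E)\ge e^{-o(n)}$. Then $\hat V$ and $\hat D$ tend to zero in probability conditionally on $\mathcal E$. Even a code that rarely succeeds must follow the KF law when it does.

**Proof:** We condition on the event, in the manner of change-of-measure converses [17]. We also use Talagrand's inequality [16]: the monotone coupling of a real random variable with a standard Gaussian has mean-square distance at most twice the relative entropy of its law with respect to the Gaussian law.

Let $\mathcal A\subset\mathcal E$ be determined by $(W,N)$, with $\Pr(\mathcal A)\ge e^{-n\ell}$ and $0<\ell\le1$. Write $\tilde{\mathbf E}$ and $\tilde h$ for expectation and entropy given $\mathcal A$. We show that, for a constant $B_1\ge1$,
$$\tilde{\mathbf E}\hat V\le\frac{1-e^{-2\delta}}{w_0}+B_1\sqrt\ell,\qquad \tilde{\mathbf E}\hat D\le\omega(\delta+B_1\sqrt\ell)+B_1\sqrt\ell.\tag{18}$$
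The proposition follows with $B=4B_1^2$. Indeed, if either event had larger probability, (18) with $\ell=\eta^2/B$ would be contradicted.

*Step 1: coupling.* The conditional law of $(W,N)$ has relative entropy at most $n\ell$ with respect to the original law. Under the conditional law, let $N^\circ_t$ be the standard Gaussian variable obtained from $N_t$ by monotone rearrangement given $(W,N^{t-1})$. It is independent of $(W,N^{t-1})$.

So $N^\circ$ is white, and $u_t$ is independent of $N^\circ_j$ for $j\ge t$. The chain rule and Talagrand's inequality give
$$\tilde{\mathbf E}\|N-N^\circ\|^2\le2n\ell.\tag{19}$$

Construct a pair $(\sigma,Q)$ from $(u,N^\circ)$ as in (12). It is feasible, so its values $\mathsf V^\circ,\mathsf D^\circ$ are bounded by a constant. By (4), (19) and the triangle inequality,
$$\tilde{\mathbf E}\hat V\le\mathsf V^\circ+O(\sqrt\ell),\qquad\tilde{\mathbf E}\hat D\le\mathsf D^\circ+O(\sqrt\ell).$$

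*Step 2: entropy.* On $\mathcal A$ the output determines the message. For each message, the map from noise to output is a volume-preserving bijection. Hence
$$\tilde h(y^{n-1})=n(C-\delta)+\log\Pr(\mathcal A)+\tfrac n2\log2\pi+\tfrac12\tilde{\mathbf E}\|N\|^2.$$
By (19), $\tilde{\mathbf E}\|N\|^2\ge n(1-2\sqrt{2\ell})$. The Gaussian entropy bound and (13) hold under any law, so
$$\tfrac12\int\log\frac{\tilde{\mathbf E}|u+ZN|^2}n\ge C-\delta-O(\sqrt\ell).$$

*Step 3: a feasible pair.* Put $\sigma_1:=\tilde{\mathbf E}|Z(N-N^\circ)|^2/(n\sqrt\ell)$. Then $\int\sigma_1=O(\sqrt\ell)$, and
$$\tilde{\mathbf E}|u+ZN|^2/n\le(1+\sqrt\ell)\big(\sigma+\sigma_1+|Z+Q|^2\big).$$
Thus $(\sigma+\sigma_1,Q)$ has power at most $P+O(\sqrt\ell)$ and rate at least $C-\delta-O(\sqrt\ell)$. Mix it with $(0,0)$, with weight $O(\sqrt\ell)$, to restore feasibility. The resulting pair has
$$\mathsf R\ge C-\delta-O(\sqrt\ell),\qquad\mathsf V\ge\mathsf V^\circ-O(\sqrt\ell),\qquad\mathsf D\ge\mathsf D^\circ-O(\sqrt\ell).$$
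Now (8) and Corollary 1 give (18). ∎

## IX. Conclusions and future work

For scalar channels with nonwhite, stable, minimum-phase ARMA noise, every code near capacity must approximately follow one KF law. The least possible rate loss for a small mean-square violation $V$ is exactly $-\frac12\log(1-w_0V)$. The input itself approaches a fixed linear function of the noise, at one of two sharp rates, and the Bode integral of its linearization approaches the capacity.

We have not determined the tradeoff between $R$ and $V$ far from capacity, nor whether a fixed channel has only finitely many critical powers. Nonrational spectra and multi-antenna channels are also left open.

## Appendix A: Proof of Lemma 1

The argument follows ideas of [5], [12], [13].

*Existence.* Take a maximizing sequence $(\sigma_j,Q_j)$. Along a subsequence, $Q_j\to Q_*$ weakly, and the measures with densities $\sigma_j+|Q_j|^2$ converge weak-$*$ to a measure $\mu$ of mass at most $P$. Weak lower semicontinuity gives $\mu\ge|Q_*|^2$.

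The output measures converge to $\mu+2\operatorname{Re}(Q_*\bar Z)+|Z|^2$. By (1), the rate is upper semicontinuous under this convergence. So $(\sigma_*,Q_*)$ is a maximizer, where $\sigma_*$ is the density of the absolutely continuous part of $\mu-|Q_*|^2$. Put $G:=Z+Q_*$, $S:=\sigma_*+|G|^2$ and $\phi:=1/S$.

*The multiplier.* Mix the maximizer with any feasible pair, and let the weight tend to zero. Fatou's lemma gives $\int\phi S_Y\le1$. Taking $Q=0$ and arbitrary $\sigma$ shows that $\phi\le1/P$.

The points $(\mathsf P,\int\phi S_Y)$ of all pairs form a convex set, and one of them has $\mathsf P<P$. Hence there is $\lambda\ge0$ such that every pair satisfies
$$\int(\phi-\lambda)\sigma+\int\big(\phi|Z+Q|^2-\lambda|Q|^2\big)\le1-\lambda P.$$
Varying $\sigma$ shows that $w:=\lambda-\phi\ge0$, so $\lambda>0$. The maximizer must then have power $P$ and attain equality. This forces $w\sigma_*=0$. Varying $Q$ shows that $\phi G-\lambda Q_*=\lambda Z-wG$ is anticausal.

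*Rationality.* Multiply the last function by the bounded anticausal function $z^{-m}b$. Since $z^{-m}a$ is anticausal, so is $z^{-m}bwG$. That is,
$$f:=z^m\bar b\,w\,\bar G\in H^2.$$
If $f=0$, then $Z$ is anticausal and hence constant, contrary to $m\ge1$. So $f\ne0$ almost everywhere. It follows that $w>0$ almost everywhere and $\sigma_*=0$. This gives i) and ii).

The function $\Pi:=fbG=z^m|b|^2(\lambda S-1)$ is in $H^1$, and $z^{-m}\Pi$ is real on the circle. So $\Pi$ is a nonzero polynomial with $\Pi(z)=z^{2m}\Pi(1/z)$.

Therefore $|b|^2S$ is a strictly positive cosine polynomial of degree at most $m$. The Fejér–Riesz theorem gives $c$, with $c(0)>0$ and $|c|^2=|b|^2S$. Then $G=\Theta c/b$ with $\Theta$ inner. This factor divides the inner factor of $\Pi$, so it is a finite Blaschke product.

We have $\log c(0)=\frac12\int\log S=C$. The pair $(P,0)$ shows that $C>0$. Since $\Theta(0)=e^{-C}$, the degree $k$ is at least one and the zeros of $\Theta$ are nonzero. These zeros and their reciprocals give $2k$ zeros of $\Pi$ off the circle. Hence $k\le m$, and $\Pi$ has no zero on the circle if $k=m$. ∎

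## Appendix B: Proof of Lemma 5

Mix the pair slightly with $(P/2,0)$, so that $\mathsf P<P$ and $\sigma$ is bounded below by a positive constant. Then replace $\sigma$ by a Fejér mean and $Q$ by a Taylor polynomial. In this second step $S_Y$ converges in $L^1$ and stays bounded below. So, with an arbitrarily small loss in $\mathsf R$ and change in $\mathsf V,\mathsf D$, we may assume that $\sigma$ is a positive trigonometric polynomial, $Q$ is a polynomial, and $\mathsf P<P$.

We use the random code of [4]. Let $T_n(f)$ be the $n\times n$ Toeplitz matrix of $f$. Draw the codewords $v(W)$ independently from $\mathcal N(0,T_n(\sigma))$, and send $u=v(W)+QN$ at times $t<n$. The encoder recovers the past noise from the feedback.

The output is $v(W)+A_nN$, where $A_n$ is the lower triangular Toeplitz matrix of $Z+Q$. It has $\det A_n=1$. The output covariance is
$$\Sigma_n=T_n(\sigma)+A_nA_n'=T_n(S_Y)-E_n,$$
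where $E_n\ge0$ has bounded trace, since the coefficients of $Z+Q$ decay exponentially. Therefore
$$\log\det\Sigma_n\ge\log\det T_n(S_Y)-\operatorname{tr}(\Sigma_n^{-1}E_n)\ge2n\mathsf R-O(1).$$
The last step uses (1) and $\Sigma_n\ge(\min\sigma)I$.

The information density is $\frac12\log\det\Sigma_n$ plus half the difference of two $\chi^2_n$ variables, so its variance is $O(n)$. Threshold decoding thus has vanishing average error probability at any rate below $\mathsf R$.

Averaged over codebooks, $\|u\|^2/n$, $\hat V$ and $\hat D$ are Gaussian quadratic forms with variance $O(1/n)$. Their means tend to $\mathsf P,\mathsf V,\mathsf D$, where we use (4) for $\hat V$. Choose codebooks for which the error probability and the three mean-square errors all tend to zero. Fano's inequality gives the information rate. ∎

## Appendix C: Proof of the limit in Proposition 2 ii)

The function $\chi_\mu$ has positive real part in the disc, equals $1$ at the origin, and is imaginary on the circle. Zeros of $w$ on the circle have order at least two, so $w|\chi_\mu|^2$ is bounded. Note also that $wS=\lambda S-1$. The function
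$$Y=\frac{1/\Theta-\Theta(0)}{1/\Theta(0)-\Theta(0)}$$
is admissible in (17), so $\Lambda<\infty$.

*1) Lower bound.* The objective in (17) and the two constraints are continuous in $\Theta Y\in H^2$. So we may restrict to $Y$ for which $\Theta Y$ is a polynomial. Fix such a $Y$ and a measure $\mu$, with objective value $\Lambda_1$. For small $\tau>0$, set $\sigma=0$ and
$$\Phi_\tau:=\frac{1-\tau\chi_\mu/2}{1+\tau\chi_\mu/2},\qquad Z+Q:=\frac{G\,(1+\tau Y)\,\Phi_\tau}{(1+\tau)\Phi_\tau(0)}.$$
The function $\Phi_\tau$ is inner, $\Phi_\tau(0)=1-\tau+O(\tau^2)$, and $\Phi_\tau\to1$ almost everywhere. The filter $Q$ is in $zH^2$ and is bounded uniformly in $\tau$. Uniformly on the circle,
$$\rho=2\tau\operatorname{Re}Y+O(\tau^2),\qquad X/G=\Phi_\tau-1+\tau Y\Phi_\tau+O(\tau^2).\tag{20}$$

Since $|\Phi_\tau-1|\le\tau|\chi_\mu|$ and $\int Y=0$, dominated convergence gives
$$w_0\mathsf V=\tau^2\int wS\,|Y-\chi_\mu|^2+o(\tau^2),\qquad\int X/G=-\tau+o(\tau).$$
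Also $\int\rho=O(\tau^2)$, so $\mathsf P=P+O(\tau^2)$ by (8). Multiply $Q$ by $\sqrt{P/\mathsf P}$. This makes the power exactly $P$ and preserves (20). By (7) and (9),
$$\mathsf D=2\tau/\lambda+o(\tau),\qquad2(C-\mathsf R)=\Lambda_1\tau^2+o(\tau^2).$$

Take $\tau=\sqrt{2\delta/(\Lambda_1+\eta)}$ and let $\delta\to0$. Then let $\eta\downarrow0$ and $\Lambda_1\downarrow\Lambda$. We obtain
$$\liminf_{\delta\to0}\frac{\omega(\delta)}{\sqrt\delta}\ge\frac1\lambda\sqrt{\frac8\Lambda}.$$
Since $\omega(\delta)\le B\sqrt\delta$, this also shows that $\Lambda>0$.

*2) Upper bound.* Choose $\delta_j\to0$ and feasible pairs with $\mathsf R_j\ge C-\delta_j$, such that $\mathsf D_j/\sqrt{\delta_j}$ tends to $\limsup\omega(\delta)/\sqrt\delta$. This limit is positive and finite. Put $\tau_j:=\lambda\mathsf D_j/2$, so that $\tau_j\to0$ and $\delta_j=O(\tau_j^2)$.

Define $\xi_j:=\operatorname{sign}(\rho_j)\sqrt{2\psi(\rho_j)}$. By (9),
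$$\tfrac12\|\xi_j\|^2+\|MX_j\|^2\le\tfrac12\|\xi_j\|^2+\int w\epsilon_j\le2\delta_j.\tag{21}$$
Pass to a subsequence along which the following three limits exist.

- The probability densities $\epsilon_j/\mathsf D_j$ converge weak-$*$ to a symmetric measure $\mu$. By (21), it is carried by the zeros of $w$, where $S=1/\lambda$. Hence $\epsilon_j/(\tau_jS)\to2\mu$.
- The functions $MX_j/\tau_j$ converge weakly in $H^2$ to some $f$. Hence $X_j/\tau_j\to X_\infty:=f/M$ locally uniformly in the disc, and $X_\infty(0)=0$.
- The functions $\xi_j/\tau_j$ converge weakly in $L^2$ to some $\xi$.

The ratio $|\rho-\operatorname{sign}(\rho)\sqrt{2\psi(\rho)}|/\psi(\rho)$ is bounded on $(-1,\infty)\setminus\{0\}$, as one checks at $-1$, $0$ and $\infty$. So $\int|\rho_j-\xi_j|=O(\tau_j^2)$. By (6),
$$2\operatorname{Re}\frac{X_j}{\tau_jG}\longrightarrow\xi-2\mu\quad\text{in each Fourier coefficient.}\tag{22}$$

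Write $X_j/(\tau_jG)=\Gamma_j+\Psi_j$, where $\Gamma_j$ is the sum of the principal parts at the zeros of $\Theta$, and $\Psi_j\in H^2$. By the locally uniform convergence of $X_j/\tau_j$, the functions $\Gamma_j$ converge to some $\Gamma_\infty$, uniformly on the circle. Also $\Psi_j\to\Psi_\infty$ locally uniformly in the disc, and $X_\infty/G=\Gamma_\infty+\Psi_\infty$.

The Fourier coefficients of $2\mu$ of positive index are the Taylor coefficients of $\chi_\mu$, and the coefficient of index zero is $2\chi_\mu(0)$. Comparing coefficients in (22) therefore shows that $\Psi_\infty+\chi_\mu\in H^2$, with
$$2\operatorname{Re}(\Psi_\infty+\chi_\mu)=\xi-2\operatorname{Re}\Gamma_\infty.$$

Set $Y:=X_\infty/G+\chi_\mu$. Then $\Theta Y\in H^2$, $Y(0)=1$ and $2\operatorname{Re}Y=\xi$. By (8), $|\int\rho_j|\le2\delta_j=o(\tau_j)$, so $\int Y=\frac12\int\xi=0$. Thus $(Y,\mu)$ is admissible in (17), and $f=MG(Y-\chi_\mu)$.

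Weak lower semicontinuity in (21) gives
$$\liminf_j\frac{2\delta_j}{\tau_j^2}\ge\tfrac12\|\xi\|^2+\|f\|^2\ge\Lambda.$$
Since $\mathsf D_j=2\tau_j/\lambda$, we conclude that $\lim_j\mathsf D_j/\sqrt{\delta_j}\le\lambda^{-1}\sqrt{8/\Lambda}$. ∎
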